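# Learning ReLU Graph Neural Networks using Exact Compression of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact compression replaces a learning problem for Graph Neural Networks (GNNs) by a smaller one on which every hypothesis has the same loss. The known method merges nodes that color refinement cannot separate. For $d$ layers and maximum degree $\Delta$ it may leave $2^{\Theta(\Delta^{d-1})}$ nodes, and on suitable random graphs of polylogarithmic degree it removes nothing. We prove that for every fixed ReLU architecture with sum or max aggregation, every problem with features and labels from fixed finite sets compresses exactly to size polynomial in $\Delta$. The bound does not depend on the number of nodes, and the loss is preserved for all real weights at once. For width $w$ and fixed depth $d\ge3$, the optimal worst-case size on uncolored graphs is $\Delta^{\Theta(w^d)}$, even if the compressed problem may use any graph and any loss function. For sigmoid, tanh and GELU networks, by contrast, color refinement is optimal.

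## 1 Introduction

Graph Neural Networks (GNNs) have become the standard tool for machine learning on graphs. A GNN has a fixed number of weights, shared by all nodes, but the time and memory needed to learn these weights grow with the graph. It is therefore natural to ask how much of a large graph is really needed for learning.

Most reduction methods, such as graph condensation [12, 13], answer this question approximately. Bollen, Steegmans, Van den Bussche and Vansummeren [5] asked for an exact answer. They call two learning problems *equivalent* if every GNN in the hypothesis space has the same loss on both, and they obtain an equivalent problem by collapsing the classes of color refinement. The same principle underlies exact reductions of linear programs [11] and, recently, of convex risk minimization [22]. To our knowledge, it remains the best general method for GNNs. Its weakness shows in the experiments of [5]: after a few rounds, most nodes of most graphs have a color of their own. This appears to be a hard limit, since GNNs can separate any two nodes of different colors [17, 21].

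A *single* ReLU network is known to be much weaker than color refinement [1, 14]. In particular, Rosenbluth [19] shows that one sum-aggregation network with rational weights has only polynomially many outputs on $n$-node graphs. These results do not yield compression, because the nodes that a network confuses depend on the weights that we have yet to learn. In a random graph, every two nodes can be separated by some choice of weights, even at width one.

We show that exact compression is nevertheless possible far beyond color refinement. Our contributions are the following.

(1.) We identify the quantity that governs exact compression. It is the *rank* of the nodes' behaviors over the hypothesis space, which can be much smaller than the number of distinct behaviors. (Sections 3.1 and 4.2.)

(2.) We prove that this rank is polynomial in the degree for every piecewise polynomial architecture, and we give a one-pass algorithm that compresses to polynomial size (Theorem 3.5). Random graphs of polylogarithmic degree hence compress from $n$ nodes to $(\log n)^{O(1)}$. Likewise, every dataset of $N$-node graphs, however large, is equivalent to a reweighting of $N^{O(1)}$ of its members.

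(3.) We prove lower bounds against all equivalent problems. For ReLU networks of width $w$ and fixed depth $d\ge 3$ they match the upper bound up to a constant factor in the exponent (Theorem 4.4). For activations with a non-polynomial analytic piece they match color refinement (Theorem 4.5).

The upper bound combines three known ideas. Counting the outputs of one network through integer coefficients is due to Khalife and Basu [14]. Counting sign patterns of polynomials in the weights is the standard route to VC bounds [10, 16, 20]. Carathéodory's theorem is the standard route to exact coresets for losses that span a low-dimensional space, such as least squares [15]. What connects them here is that all nodes of all graphs draw on one small set of polynomials. The number of sign patterns then does not grow with the data.

Section 2 fixes definitions, Section 3 develops the method, Section 4 evaluates it analytically, and Section 5 concludes. All proofs are given in the Appendix.

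## 2 Preliminaries

**Background.** We write $[k]=\{1,\dots,k\}$, use $\{\!\!\{\dots\}\!\!\}$ for multisets, and let $\mathbf 1[\cdot]$ be the indicator of a condition. The *sign vector* of a list of polynomials at a point $\theta$ records whether each is negative, zero or positive at $\theta$. By Warren's theorem [20], in the form of [10], $k\ge m$ polynomials of degree at most $\delta\ge1$ in $m$ real variables have at most $(8e\delta k/m)^m$ sign vectors. Hence for every $k\ge1$ they have at most
$$(22\,\delta k)^m \tag{1}$$
sign vectors. For integer polynomials and fixed $m$ and $\delta$, these can be listed in polynomial time [4].

**Graphs.** As in [5], a graph $G$ is a finite directed multigraph with a feature vector $G(v)\in\mathbb R^p$ at each node. Its *size* is the number of nodes plus the number of distinct edges. We write $\mathsf{in}(v)$ for the multiset of incoming neighbors of $v$, and call its cardinality the *degree* of $v$.

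For integers $\Delta\ge2$ and $R\ge1$, a graph is *$(\Delta,R)$-bounded* if all degrees are at most $\Delta$ and all features lie in $\{-R,\dots,R\}^p$. This covers one-hot features and, after scaling, fixed-point features. A graph is *uncolored* if $p=1$ and every feature is $1$.

*Color refinement* is given by $\mathsf{cr}^0(v)=G(v)$ and $\mathsf{cr}^{i+1}(v)=(\mathsf{cr}^i(v),\{\!\!\{\mathsf{cr}^i(u)\mid u\in\mathsf{in}(v)\}\!\!\})$. On uncolored graphs the second component determines the first, by induction on $i$.

**Graph Neural Networks.** A GNN $L$ is a sequence of layers. Each layer computes a new vector for $v$ from the current vector of $v$ and the multiset of current vectors on $\mathsf{in}(v)$. The final vector is $L(G)(v)\in\mathbb R^q$.

Our running example is the hypothesis space $\mathcal S^\sigma_{d,w}$ with activation $\sigma$, depth $d$ and width $w$. It has $p=q=1$, starts from $h^0(v)=G(v)$, and computes
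$$s^i(v)=\sum_{u\in\mathsf{in}(v)}h^{i-1}(u),\qquad z^i(v)=A_ih^{i-1}(v)+B_is^i(v)+b_i .$$
For $i<d$ we set $h^i(v)=\sigma(z^i(v))\in\mathbb R^w$, and the output is $z^d(v)\in\mathbb R$. The entries of $A_i,B_i,b_i$ range over all real numbers. We write $\mathrm{relu}(x)=\max(x,0)$.

Our method applies to a much larger class of hypothesis spaces.

**Definition 2.1.** A *program* with parameters $\theta\in\mathbb R^m$ is a finite sequence of gates, $q$ of which are outputs. Each gate assigns a real number to every node $v$ of an input graph. With $a,b$ denoting earlier gates, this number is one of the following:

- a coordinate of $G(v)$, a parameter $\theta_j$, or the constant $1$;
- $a(v)+b(v)$, $\;a(v)-b(v)$, $\;a(v)b(v)$, or the test $\mathbf 1[a(v)>0]$;
- $\sum_{u\in\mathsf{in}(v)}a(u)$ or $\max_{u\in\mathsf{in}(v)}a(u)$, where an empty maximum is $0$.

A hypothesis space is *piecewise polynomial* if its GNNs have a bounded number of layers and there is one program that computes each of them for a suitable $\theta$.

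Any fixed architecture built from sum or max aggregation and feedforward networks with ReLU, leaky ReLU, hard tanh or hard swish is piecewise polynomial. Real constants are simply treated as further parameters. Examples are $\mathcal S^{\mathrm{relu}}_{d,w}$ and GIN [21] with ReLU networks as combination functions.

**Learning problems.** Following [5], a *learning problem* is a tuple $\mathcal P=(G,T,\mathrm{Loss},\mathcal S)$. Here $T$ is a set of training nodes of $G$, $\mathrm{Loss}\colon T\times\mathbb R^q\to\mathbb R$ is any function, and $\mathcal S$ is a set of GNNs. The size of $\mathcal P$ is the size of $G$.

**Definition 2.2** ([5])**.** The problems $(G,T,\mathrm{Loss},\mathcal S)$ and $(G',T',\mathrm{Loss}',\mathcal S)$ are *equivalent* if for every $L\in\mathcal S$,
$$\sum_{v\in T}\mathrm{Loss}(v,L(G)(v))=\sum_{u\in T'}\mathrm{Loss}'(u,L(G')(u)).$$

The *loss dimension* of $\mathcal P$ is the dimension of the span of the functions $\mathrm{Loss}(v,\cdot)$, $v\in T$. It is at most $r$ if each training node carries one of $r$ labels and its loss depends only on that label. It is at most $q+2$ for the squared loss with arbitrary real targets.

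**The question.** For a given architecture, how small an equivalent problem can always be found?

## 3 Methodology

Section 3.1 shows that linear dependence between nodes suffices for compression. Section 3.2 shows that piecewise polynomial architectures leave room for only polynomially many independent nodes. Section 3.3 combines the two.

### 3.1 Profiles and rank

**Definition 3.1.** The *profile* of a node $v$ of $G$ is the function
$$\pi_v\colon\mathcal S\times\mathbb R^q\to\mathbb R,\qquad \pi_v(L,c)=\mathbf 1[L(G)(v)=c].$$
We write $\operatorname{rank}_{\mathcal S}(G,T)$ for the dimension of the span of $\{\pi_v\mid v\in T\}$.

Two nodes are $\mathcal S$-indistinguishable in the sense of [5] exactly when their profiles are equal. Distinct profiles, however, need not be independent.

**Example 3.2.** Consider $\mathcal S^{\mathrm{relu}}_{2,1}$ on an uncolored graph. Let
$$I_0=\{\!\!\{0,2\}\!\!\},\quad I_1=\{\!\!\{1,1\}\!\!\},\quad J_0=\{\!\!\{2,4\}\!\!\},\quad J_1=\{\!\!\{3,3\}\!\!\}.$$
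For $i,j\in\{0,1\}$, let $v_{ij}$ have four incoming neighbors, whose degrees form $I_i\uplus J_j$. These four nodes are pairwise distinguishable: summing $\mathrm{relu}(\deg-1)$ over the neighbors reveals $i$, and summing $\mathrm{relu}(\deg-3)$ reveals $j$.

For any weights, however, $h^1$ is a function of the degree with at most one breakpoint. It is thus affine on $[0,2]$ or on $[2,4]$. In the first case the output at $v_{ij}$ does not depend on $i$, and in the second it does not depend on $j$. Hence
$$\pi_{v_{00}}+\pi_{v_{11}}=\pi_{v_{01}}+\pi_{v_{10}}.$$
If the four nodes have the same label, we may delete $v_{01}$ and $v_{10}$ and double the loss of the other two.

In general, suppose that the GNNs in $\mathcal S$ have at most $d$ layers. A *reweighted subproblem* of $\mathcal P$ is given by a set $T'\subseteq T$ and weights $\lambda_v>0$ for $v\in T'$. Its loss function is $\lambda_v\mathrm{Loss}(v,\cdot)$. Its graph keeps the nodes that reach $T'$ in at most $d$ steps, and the edges into nodes that reach $T'$ in at most $d-1$ steps. Outputs on $T'$ are unchanged. If all degrees are at most $\Delta$, the size is at most
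$$2(\Delta+1)^d\,|T'|. \tag{2}$$

**Proposition 3.3.** *Every problem $(G,T,\mathrm{Loss},\mathcal S)$ with boundedly many layers and loss dimension $r$ is equivalent to a reweighted subproblem with at most $r\cdot\operatorname{rank}_{\mathcal S}(G,T)$ training nodes.*

### 3.2 Symbolic evaluation

To bound the rank we run a program with $\theta$ left as a tuple of indeterminates. Once the outcomes of all comparisons are known, every gate holds an integer polynomial in $\theta$. Weight sharing keeps the number of variables constant, and the coefficients are polynomially bounded in $\Delta$ and $R$. Only polynomially many such polynomials exist. Their signs in turn decide all comparisons, at all nodes of all $(\Delta,R)$-bounded graphs.

**Proposition 3.4.** *Fix a program. For all $\Delta$ and $R$ there are*

- *a set $\mathcal Q\subseteq\mathbb Z[\theta]$ of $(\Delta R)^{O(1)}$ polynomials, whose set $\Xi$ of sign vectors has $(\Delta R)^{O(1)}$ elements, and*
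- *for each $\xi\in\Xi$, a map $f_\xi$ from nodes of $(\Delta,R)$-bounded graphs to $\mathcal Q^q$,*

*such that for every $\theta$ with sign vector $\xi$, the output at node $v$ of $G$ is $f_\xi(G,v)$ evaluated at $\theta$. The set $\Xi$ and each value $f_\xi(G,v)$ can be computed in time $(\Delta R)^{O(1)}$ from adjacency lists.*

*Consequently, if the program computes every GNN in $\mathcal S$, then $\operatorname{rank}_{\mathcal S}(G,T)\le|\Xi|\,|\mathcal Q|^q$ for every $(\Delta,R)$-bounded graph $G$ and every $T$.*

### 3.3 Problem compression

We can now state our main result.

**Theorem 3.5.** *For every piecewise polynomial hypothesis space $\mathcal S$ there is a constant $c$ with the following property. Every problem $(G,T,\mathrm{Loss},\mathcal S)$ of loss dimension $r$ on a $(\Delta,R)$-bounded graph is equivalent to a reweighted subproblem of size at most*
$$r\,(\Delta R)^c .$$
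*For problems with $r$ labels, a subproblem within this bound can be computed deterministically in one pass over $T$, without knowing the loss function. The time per node and the working memory are polynomial in $r$, $\Delta$, $R$ and the logarithm of the size of $G$.*

For graph classification and regression no assumption on degrees is needed. In these tasks a GNN ends with a *readout*, which takes the sum or maximum over all nodes and applies a feedforward network.

**Corollary 3.6.** *Fix a piecewise polynomial architecture, including its readout, and a loss dimension $r$. Every finite dataset of simple graphs with at most $N\ge2$ nodes and features in $\{-R,\dots,R\}^p$ has a positively reweighted subset of $r(NR)^{O(1)}$ graphs with the same total loss for all real weights.*

**Discussion.** Removing duplicates by color refinement cannot give such a bound, since color refinement identifies almost all of the $2^{\Theta(N^2)}$ graphs on $N$ nodes [3]. Note also that the original and compressed objectives are the same function of the weights. They therefore have the same minimizers, the same gradients and the same runs of full-batch gradient descent.

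## 4 Evaluation

We compare Theorem 3.5 first with color refinement and then with the best possible compression. For the lower bounds we use binary classification. A problem is *logistic* if

- $q=1$, and $\mathcal S$ is closed under applying a map $x\mapsto ax+b$ to the output; and
- $\mathrm{Loss}(v,x)=\ln(1+e^x)-y_vx$ for labels $y_v\in\{0,1\}$.

This loss is the usual cross-entropy, and its loss dimension is at most $2$. Table 1 summarizes the results.

| Aggregation | Activation | Features | Optimal worst-case size |
|---|---|---|---|
| sum | ReLU | uncolored | $\Delta^{\Theta(w^d)}$ |
| mean | ReLU | $\{0,1\}$ | $2^{\Theta(\Delta)}$ |
| sum | sigmoid, tanh, GELU, ELU | uncolored | $2^{\Theta(\Delta^{d-1})}$ |

*Table 1. Logistic problems with fixed depth $d\ge3$ and width $w\ge4$, as $\Delta\to\infty$. The constants in the first row do not depend on $w$.*

### 4.1 Compression

Let $C_i$ be the number of possible values of $\mathsf{cr}^i$ on uncolored graphs of degree at most $\Delta$. Then $C_1=\Delta+1$ and $C_{i+1}=\binom{C_i+\Delta}{\Delta}$. Thus $C_2=2^{\Theta(\Delta)}$ and $(C_i/\Delta)^\Delta\le C_{i+1}\le(C_i+1)^\Delta$, so that $C_d=2^{\Theta(\Delta^{d-1})}$ for fixed $d\ge2$. The method of [5] keeps one node per color, and hence $C_d$ nodes in the worst case.

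The gap with Theorem 3.5 is not confined to the worst case.

**Corollary 4.1.** *Fix $d\ge2$ and $w\ge1$. Let $G$ be the uncolored undirected random graph on $n$ nodes with edge probability $(\ln n)^5/n$. With probability tending to $1$:*

1. *every two nodes of $G$ are distinguished by some GNN in $\mathcal S^{\mathrm{relu}}_{d,w}$;*
2. *every problem on $G$ with this hypothesis space and loss dimension $r$ is equivalent to one of size $r(\log n)^{O(1)}$.*

On these graphs, merging indistinguishable nodes removes nothing, even if indistinguishability is computed exactly for the architecture at hand.

### 4.2 Lower bounds

Definition 2.2 allows the compressed problem to use a synthetic graph, arbitrary features, and a different, possibly discontinuous, loss function at each node. We first show that such loss functions can do no more than assign weights.

**Lemma 4.2.** *Let $(G',T',\mathrm{Loss}',\mathcal S)$ be any problem equivalent to a logistic problem $(G,T,\mathrm{Loss},\mathcal S)$. Then there are real numbers $\lambda_u$ with*
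$$\sum_{v\in T}\pi_v=\sum_{u\in T'}\lambda_u\pi_u .$$

This gives a converse to Proposition 3.3.

**Proposition 4.3.** *Let $\mathcal P=(G,T,\mathrm{Loss},\mathcal S)$ be logistic.*

1. *If some GNN in $\mathcal S$ takes $k$ distinct values on $T$, then every problem equivalent to $\mathcal P$ has at least $k$ training nodes.*
2. *There is a logistic problem on a disjoint union of copies of $G$, with hypothesis space $\mathcal S$, for which every equivalent problem has at least $\operatorname{rank}_{\mathcal S}(G,T)$ training nodes.*

By part 1, some restriction on the features is necessary in Theorem 3.5. If the training nodes have pairwise distinct features, a ReLU network can output a generic linear function of them, and no training node can be saved.

Let $\kappa(\mathcal S,\Delta)$ be the least $k$ such that every logistic problem with hypothesis space $\mathcal S$, on an uncolored graph of degree at most $\Delta$, has an equivalent problem of size at most $k$.

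**Theorem 4.4.** *For all $d\ge3$, $w\ge4$ and $\Delta\ge w^{2d}$,*
$$\Delta^{w^d/32}\;\le\;\kappa(\mathcal S^{\mathrm{relu}}_{d,w},\Delta)\;\le\;2(\Delta+1)^{4d^2(2w)^d}.$$
*The lower bound is witnessed by a forest and counts training nodes only. Moreover, for every $k\le\Delta^{w^{d-1}/2}$ there is a logistic problem on such a forest with $k$ training nodes that has no equivalent problem with fewer.*

The exponent is thus governed by the number of paths through the architecture, which is far larger than its number of weights. In the proof, the first $d-2$ layers turn trees into the points of a large $w$-dimensional grid. The next layer cuts a polyhedron out of this grid, and the last layer tests whether all neighbors of the root lie inside it.

### 4.3 Other architectures

Polynomial compression depends on the activation function.

**Theorem 4.5.** *Let $\sigma$ be analytic and not polynomial on some open interval, and let $d\ge2$ and $w\ge1$. Let $\mathcal P$ be a logistic problem with hypothesis space $\mathcal S^\sigma_{d,w}$ on an uncolored graph. Then every equivalent problem has at least as many training nodes as $\mathsf{cr}^d$ has values on the training set of $\mathcal P$. In particular, $\kappa(\mathcal S^\sigma_{d,w},\Delta)=2^{\Theta(\Delta^{d-1})}$.*

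This follows by combining Proposition 4.3 with the separation results of Amir et al. [2] and Bravo et al. [6]. For activations with finitely many analytic pieces we obtain a dichotomy: $\kappa(\mathcal S^\sigma_{d,w},\Delta)$ is polynomial in $\Delta$ if and only if every piece is a polynomial.

The aggregation function matters as well.

**Proposition 4.6.** *If programs may also take means over $\mathsf{in}(v)$, with the empty mean equal to $0$, then the size bound of Theorem 3.5 holds in the form $r(2^\Delta R)^c$. Size $2^{\Omega(\Delta)}$ is necessary for logistic problems with features in $\{0,1\}$, for the variant of $\mathcal S^{\mathrm{relu}}_{d,w}$ with means in place of sums and any $d\ge2$, $w\ge1$.*

The cause is the growth of common denominators, which Rosenbluth [19] observed for single networks.

## 5 Conclusion and Future Work

We have shown that color refinement is not the limit of exact compression. For ReLU networks with sum or max aggregation and discrete features, a part of the graph of size polynomial in the degree suffices to reproduce the training objective exactly. For the basic sum architecture we have determined the exponent up to a constant factor at every fixed depth $d\ge3$.

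These results are asymptotic. At the widths used in practice the exponent is very large, and Theorem 4.4 shows that this is unavoidable in the worst case. The main open problem is therefore to compress in time polynomial in the rank of the given instance, without listing all sign vectors. A second question is the optimal exponent for the squared loss. Theorem 3.5 covers that loss, but Lemma 4.2 does not.

## A Proofs for Section 3 (Methodology)

**Proof of Proposition 3.3.** Write $\mathrm{Loss}(v,\cdot)=\sum_{j=1}^r\gamma_{vj}\ell_j$ for fixed functions $\ell_j$. Define $F_v\colon\mathcal S\to\mathbb R$ by
$$F_v(L)=\mathrm{Loss}(v,L(G)(v))=\sum_{j=1}^r\gamma_{vj}\sum_c\pi_v(L,c)\,\ell_j(c).$$
For each $j$, the inner sum is the image of $\pi_v$ under a linear map defined on the span of the profiles. Hence the $F_v$ span a space of dimension at most $r\cdot\operatorname{rank}_{\mathcal S}(G,T)$.

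By Carathéodory's theorem for cones, $\sum_{v\in T}F_v=\sum_{v\in T'}\lambda_vF_v$ for some $T'\subseteq T$ with $(F_v)_{v\in T'}$ linearly independent and all $\lambda_v>0$. This identity is the required equivalence. ∎

**Proof of Proposition 3.4.** Let the program have $g$ gates and $m$ parameters. Put $H=\max(\Delta,R)\ge2$ and $\delta=2^g$. Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$, and let
$$\mathcal Q=\{f\in\mathbb Z[\theta_1,\dots,\theta_m]\mid\deg f\le\delta,\ \|f\|\le2H^\delta\}.$$
Since $m$ and $\delta$ are constants, $|\mathcal Q|\le(4H^\delta+1)^{\binom{m+\delta}{m}}=H^{O(1)}$. By (1), $|\Xi|\le(22\delta|\mathcal Q|)^m=H^{O(1)}$, and $\Xi$ can be listed in time $H^{O(1)}$.

Fix $\xi\in\Xi$ and a $(\Delta,R)$-bounded graph. By induction on $k$, we assign to the $k$-th gate at every node a polynomial, depending on $\xi$ but not otherwise on $\theta$, such that

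(i) it has degree at most $2^k$ and norm at most $H^{2^k}$; and

(ii) at every $\theta$ with sign vector $\xi$, it evaluates to the value of the gate.

By (i), all assigned polynomials and their pairwise differences lie in $\mathcal Q$, so $\xi$ records their signs.

A feature, a parameter or the constant $1$ is assigned itself, and has norm at most $H$.

Gates for addition, subtraction, multiplication and neighbor sums apply the same operation to the polynomials of their arguments. These have norm at most $M=H^{2^{k-1}}\ge H$. The result has norm at most $\max(2M,M^2,\Delta M)=M^2$, and the degree at most doubles.

A test with argument $f$ is assigned $1$ if $\xi$ marks $f$ as positive, and $0$ otherwise.

A maximum with no arguments is assigned $0$. Otherwise it is assigned the first argument $f$, in a fixed order on $\mathcal Q$, such that $\xi$ marks $f-f'$ as nonnegative for every argument $f'$. Such an $f$ exists because $\xi$ is the sign vector of an actual point.

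In every case (i) and (ii) hold. Let $f_\xi(G,v)$ be the tuple assigned to the output gates at $v$. Computing it involves only the $H^{O(1)}$ nodes that reach $v$ in at most $g$ steps.

Finally, suppose that $L$ is computed with parameters $\theta$ of sign vector $\xi$. Then
$$\pi_v(L,c)=\sum_{f\in\mathcal Q^q:\ f(\theta)=c}\mathbf 1[f_\xi(G,v)=f]. \tag{3}$$
So $\pi_v$ is the image of the vector $(\mathbf 1[f_\xi(G,v)=f])_{\xi,f}$ under a linear map that does not depend on $v$. This vector has $|\Xi|\,|\mathcal Q|^q$ coordinates. ∎

**Proof of Theorem 3.5.** The size bound follows from Propositions 3.3 and 3.4 and from (2).

For the algorithm, let $y_v\in[r]$ be the label of $v$. Define $\phi(v)\in\{0,1\}^D$, with $D=r|\Xi||\mathcal Q|^q$, by
$$\phi(v)_{\xi,f,y}=\mathbf 1[f_\xi(G,v)=f\text{ and }y_v=y].$$
For every $L\in\mathcal S$ and every loss determined by the labels, $\mathrm{Loss}(v,L(G)(v))$ is a linear function of $\phi(v)$. It thus suffices to preserve $\sum_{v\in T}\phi(v)$.

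We maintain a set $T'$ with linearly independent vectors $\phi(v)$, and weights $\lambda_v>0$, such that $\sum_{v\in T'}\lambda_v\phi(v)$ is the sum of the vectors read so far. A new node $u$ is added with weight $1$. If this creates a dependency $\sum_v\mu_v\phi(v)=0$, that dependency is unique up to scaling, and we normalize it to $\mu_u=1$. We replace $\lambda$ by $\lambda-t\mu$, where $t=\min\{\lambda_v/\mu_v\mid\mu_v>0\}$, and drop the nodes of weight zero. The sum is unchanged. At least one node in the support of $\mu$ is dropped, so independence is restored.

After each step $|T'|\le D$. The weights are the unique solution of a linear system with a $0/1$ matrix and integer right-hand sides at most $|T|$. By Cramer's rule their bit length is polynomial in $D$ and $\log|T|$. Each step is therefore a Gaussian elimination of polynomial cost. ∎

**Proof of Corollary 3.6.** Take the disjoint union of the graphs. For each graph add a training node with feature $0$ that receives an edge from every node of that graph and has no outgoing edges. The resulting graph is $(N,R)$-bounded, and the readout is one further layer evaluated at the new nodes. Apply Theorem 3.5. ∎

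## B Proofs for Section 4 (Evaluation)

**Proof of Corollary 4.1.** Czajka and Pandurangan [8] show that if the edge probability is at most $1/2$ and is $\omega(\ln^4n/(n\ln\ln n))$, then with probability tending to $1$ no two nodes have the same multiset of neighbor degrees.

Put $g_j(v)=\sum_{u\in\mathsf{in}(v)}\mathrm{relu}(\deg u-j)$ for $j\in\mathbb Z$. The number of neighbors of $v$ with degree $j$ is $g_{j-1}(v)-2g_j(v)+g_{j+1}(v)$. Hence every two nodes differ in some $g_j$. Two layers of width one compute $g_j$. As it is nonnegative, further layers can copy it. This proves part 1.

By the Chernoff bound, all degrees are at most $2\ln^5n$ with probability tending to $1$. Part 2 then follows from Theorem 3.5. ∎

**Proof of Lemma 4.2.** We use the differencing argument familiar from the theory of ridge functions [7]. For $F\colon\mathbb R\to\mathbb R$ let $\nabla_hF(x)=F(x+h)-F(x)$. Let $\mathcal N$ be the set of functions $F$ for which there is an $e$ such that $\nabla_h^eF=0$ for all $h$. This is a vector space that contains all polynomials.

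The function $\ell(x)=\ln(1+e^x)$ is not in $\mathcal N$. Otherwise it would agree with a polynomial on $\mathbb Z$, whereas it is positive and tends to $0$ at $-\infty$. Choose a linear functional $\Lambda$ on the space of all real functions that vanishes on $\mathcal N$ and has $\Lambda(\ell)=1$. Then $\Lambda(\mathrm{Loss}(v,\cdot))=1$ for all $v\in T$. Put $\lambda_u=\Lambda(\mathrm{Loss}'(u,\cdot))$ for $u\in T'$.

Fix $L\in\mathcal S$, and let $c_1,\dots,c_k$ be its distinct outputs on $T$ and $T'$ together. Define
$$F_j=\sum_{u\in T'}\pi_u(L,c_j)\,\mathrm{Loss}'(u,\cdot)-\sum_{v\in T}\pi_v(L,c_j)\,\mathrm{Loss}(v,\cdot).$$
Equivalence, applied to the GNN $aL+b$, gives
$$\sum_{j=1}^kF_j(ac_j+b)=0\qquad\text{for all }a,b\in\mathbb R. \tag{4}$$

Fix $i$ and $h$. For $j\ne i$, translating $(a,b)$ by $\frac{h}{c_i-c_j}(1,-c_j)$ leaves $ac_j+b$ unchanged and increases $ac_i+b$ by $h$. Apply to (4) the $k-1$ commuting difference operators of these translations. Every term with $j\ne i$ vanishes, and what remains is $\nabla_h^{k-1}F_i=0$.

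Thus $F_i\in\mathcal N$, and so $\Lambda(F_i)=0$. This is the claimed identity at $(L,c_i)$. At every other pair $(L,c)$ both sides are zero. ∎

**Proof of Proposition 4.3.** (1) If $L$ takes the value $c$ on $T$, the left side of the identity in Lemma 4.2 is positive at $(L,c)$. Hence $L$ also takes the value $c$ on $T'$.

(2) Let $K$ be the rank. Choose $v_1,\dots,v_K\in T$ and pairs $(L_1,c_1),\dots,(L_K,c_K)$ such that the vectors $e_i=(\pi_{v_i}(L_j,c_j))_{j\in[K]}$ form a basis of $\mathbb R^K$.

Only finitely many subspaces of $\mathbb R^K$ are spanned by fewer than $K$ vectors from $\{0,1\}^K$. Each is proper, so it contains $e(t)=\sum_it^{i-1}e_i$ for at most $K-1$ values of $t$. Choose a positive integer $t$ such that $e(t)$ lies in none of them.

For each $i$ take $t^{i-1}$ copies of $G$, and in each of these copies make $v_i$ the only training node, with label $0$. For any equivalent problem, Lemma 4.2 expresses $e(t)$ as a combination of the $|T'|$ vectors $(\pi_u(L_j,c_j))_{j}\in\{0,1\}^K$. Hence $|T'|\ge K$. ∎

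The lower bound of Theorem 4.4 needs three lemmas. Throughout, $d\ge3$, $w\ge4$ and $\Delta\ge w^{2d}$. Trees are uncolored, with edges directed towards the root. Put
$$N=\lfloor\Delta/w^2\rfloor,\qquad n_i=wN^{w^{i-1}}\quad(i\ge1).$$
Then $N\ge\Delta/(2w^2)\ge\sqrt\Delta\ge w$. Moreover, $wn_1\le\Delta$ and $wn_{i+1}\le n_i^w$.

**Lemma B.1.** *There is a sequence of ReLU layers of width $w$ with the following property. For every $i\ge1$ there are trees $X_i(j)$, $j\in[wn_i]$, and $Y_{i+1}(y)$, $y\in[n_i]^w$, of degree at most $\Delta$, and affine maps $\gamma_i$ and $\eta_{i+1}$, such that*

- *$\gamma_i(s^i)=j$ at the root of $X_i(j)$;*
- *$\eta_{i+1}(s^{i+1})=y$ at the root of $Y_{i+1}(y)$.*

*Proof.* Note that $s^i$ depends only on the first $i-1$ layers. Let $X_1(j)$ be a root with $j$ leaves, so that $s^1=j$ at the root.

Given $X_i$ and $\gamma_i$, define layer $i$ by
$$h^i_k=\mathrm{relu}\big(\gamma_i(s^i)-(k-1)n_i\big),\qquad k\in[w].$$
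Let the root of $Y_{i+1}(y)$ have the $w$ subtrees $X_i((l-1)n_i+y_l)$, $l\in[w]$. At this root,
$$s^{i+1}_k=\sum_{l=1}^w\mathrm{relu}\big((l-k)n_i+y_l\big)=\sum_{l\ge k}\big((l-k)n_i+y_l\big).$$
Hence $y_k=s^{i+1}_k-s^{i+1}_{k+1}-(w-k)n_i$, where $s^{i+1}_{w+1}=0$. This defines $\eta_{i+1}$.

The affine map $y\mapsto1+\sum_k(y_k-1)n_i^{k-1}$ is a bijection from $[n_i]^w$ to $[n_i^w]\supseteq[wn_{i+1}]$. Let $X_{i+1}(j)$ be $Y_{i+1}(y)$ for the $y$ that is mapped to $j$. Let $\gamma_{i+1}$ be $\eta_{i+1}$ followed by this map. ∎

**Lemma B.2.** *Let $n\ge w^2$. As $\beta_1,\dots,\beta_w$ range over the affine functions on $\mathbb R^w$, there are at least $n^{w^3/16}$ distinct sets of the form*
$$Z=\{y\in[n]^w\mid\beta_k(y)\le0\text{ for all }k\in[w]\}.$$

*Proof.* We first count single halfspaces by the classical induction for threshold functions [18]. Let $t_k$ be the number of sets $\{x\in[n]^k\mid\alpha(x)\le0\}$ with $\alpha$ affine.

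Each such set in $[n]^{k-1}$ has a defining function $\alpha$ that is injective on the grid: decrease the constant term slightly so that $\alpha$ has no zero on the grid, and then perturb. The function $\alpha(x_1,\dots,x_{k-1})+c(x_k-1)$ defines the given set on the slice $x_k=1$. As $c$ varies, it defines $n^{k-1}+1$ different sets on the slice $x_k=2$. Thus $t_k\ge n^{k-1}t_{k-1}$, and so $t_k\ge n^{k(k-1)/2}$.

Now write $y=(a,b,x)$ with $x\in[n]^{w-2}$. Given affine functions $\alpha_1,\dots,\alpha_w$ of $x$, choose $C$ larger than all their absolute values on the grid, and set
$$\beta_k(a,b,x)=\alpha_k(x)-C(b-2ka+k^2).$$
For $j\in[w]$ the point $(j,j^2,x)$ lies in the grid, and $\beta_k(j,j^2,x)=\alpha_k(x)-C(j-k)^2$. It therefore belongs to $Z$ exactly when $\alpha_j(x)\le0$.

The $\alpha_j$ can be chosen independently, which gives at least $t_{w-2}^{\,w}\ge n^{w(w-2)(w-3)/2}$ sets. Finally, $(w-2)(w-3)/2\ge w^2/16$ for $w\ge4$. ∎

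The next lemma is the linear-algebra form of the Sauer–Shelah lemma [9]. We include the short proof.

**Lemma B.3.** *Let $Z_1,\dots,Z_K$ be distinct subsets of a finite set. For a subset $M$, let $e_M=(\mathbf 1[M\subseteq Z_j])_{j\in[K]}$. Then the vectors $e_M$ with $|M|\le\log_2K$ span $\mathbb R^K$.*

*Proof.* If the $Z_j$ are ordered by cardinality, the vectors $e_{Z_j}$ form a triangular matrix with unit diagonal. So the $e_M$ together span $\mathbb R^K$.

Suppose $|M|>\log_2K$. Then the $2^{|M|}$ vectors $e_A$, $A\subseteq M$, satisfy a nontrivial relation $\sum_A\mu_Ae_A=0$. Let $B$ be an inclusion-maximal set with $\mu_B\ne0$. Multiplying the relation coordinatewise by $e_{M\setminus B}$ gives $\sum_A\mu_Ae_{A\cup(M\setminus B)}=0$. Among the terms with $\mu_A\ne0$, only $A=B$ has $A\cup(M\setminus B)=M$. Hence $e_M$ is a combination of vectors indexed by proper subsets of $M$. The lemma follows by induction on $|M|$. ∎

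**Proof of Theorem 4.4.** *Lower bound.* Let $n=n_{d-2}$, so that $n\ge w^2$ and $n\ge\Delta^{w^{d-3}/2}$. Lemma B.2 provides $K=\lceil\Delta^{w^d/32}\rceil$ distinct sets $Z_1,\dots,Z_K\subseteq[n]^w$. Since $w^d\le\sqrt\Delta$,
$$\log_2K\le1+\tfrac1{32}\sqrt\Delta\,\log_2\Delta\le\Delta .$$

For each $j\in[K]$, let $\beta_1,\dots,\beta_w$ define $Z_j$, and build $L_j\in\mathcal S^{\mathrm{relu}}_{d,w}$ as follows. Its first $d-2$ layers are those of Lemma B.1. Layer $d-1$ computes $h^{d-1}_k=\mathrm{relu}(\beta_k(\eta_{d-1}(s^{d-1})))$. Layer $d$ outputs the sum of the coordinates of $s^d$.

For each $M\subseteq[n]^w$ with $|M|\le\log_2K$, take a root $v_M$ with the subtrees $Y_{d-1}(y)$, $y\in M$. These trees form a forest $G$ of degree at most $\Delta$, and
$$L_j(G)(v_M)=\sum_{y\in M}\sum_{k=1}^w\mathrm{relu}(\beta_k(y)).$$
This is zero exactly when $M\subseteq Z_j$. Thus $(\pi_{v_M}(L_j,0))_{j\in[K]}=e_M$. By Lemma B.3 the roots have rank at least $K$. Proposition 4.3(2) gives the lower bound.

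For the last statement of the theorem, take the first $d-1$ layers of Lemma B.1 and output $\gamma_d(s^d)$. This GNN has distinct values at the roots of the $wn_d\ge\Delta^{w^{d-1}/2}$ trees $X_d(j)$. Apply Proposition 4.3(1) to any $k$ of these roots.

*Upper bound.* We repeat the symbolic evaluation of Proposition 3.4 with sharper counts. A ReLU either keeps a polynomial or replaces it by $0$, according to its sign.

By induction, each coordinate of $z^i$ is assigned a combination of a fixed set of $\mu_i$ monomials of degree at most $i$, with coefficients in $\{0,\dots,\Delta^i\}$. Here $\mu_1=3$ and $\mu_{i+1}=2w\mu_i+1$. Indeed, a monomial of layer $i+1$ is either the bias, or one of the $2w$ weights in the relevant rows of $A_{i+1}$ and $B_{i+1}$ times a monomial of the corresponding coordinate of layer $i$. Its coefficient grows by a factor of at most $\Delta$.

It follows that $\mu_i+1\le4(2w)^{i-1}$. With $D=\Delta+1$, each coordinate of $z^i$ therefore has at most $D^{4i(2w)^{i-1}}$ possible polynomials.

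Signs are needed only in layers $i<d$. Put $E=4(2w)^{d-2}$. These layers involve at most $dwD^{(d-1)E}$ polynomials, of degree at most $d$, in at most $3dw^2$ parameters. Since $22d^2w\le2^E\le D^E$, the bound (1) gives at most
$$\big(D^{dE}\big)^{3dw^2}=D^{3d^2(2w)^d}$$
sign vectors. The output has at most $D^{4d(2w)^{d-1}}\le D^{2d(2w)^d}$ possible polynomials. As in (3), the rank is at most the product of these two numbers.

By Proposition 3.3 with $r\le2$ and by (2), there is an equivalent problem of size at most
$$2\,D^{(3d^2+2d)(2w)^d+d+1}\le2\,D^{4d^2(2w)^d}. \qquad∎$$

**Proof of Theorem 4.5.** By Proposition 4.3(1), it suffices to find one GNN that separates all $\mathsf{cr}^d$-classes of the given finite graph. The argument is essentially that of [2, 6]. We include it because $\sigma$ is assumed analytic only on an interval $I$. We use one coordinate per layer.

Let $z^1$ be the degree, which separates the $\mathsf{cr}^1$-classes. Suppose that $i<d$ and that $z^i$ takes distinct values $x_1,\dots,x_k$ on the $\mathsf{cr}^i$-classes. Fix $b_0\in I$ and an open box around $(0,b_0)$ on which all $ax_j+b$ lie in $I$.

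For nonzero $\nu\in\mathbb Z^k$, the analytic function $(a,b)\mapsto\sum_j\nu_j\sigma(ax_j+b)$ is not identically zero on this box. Otherwise, differentiating $e$ times in $a$ at $a=0$ gives $\sigma^{(e)}(b)\sum_j\nu_jx_j^e=0$. No derivative of $\sigma$ vanishes on a subinterval of $I$, so $\sum_j\nu_jx_j^e=0$ for all $e\ge0$. The Vandermonde determinant then forces $\nu=0$.

Each of these countably many functions thus has a zero set of measure zero. Choose $(a,b)$ outside all of them. Replace $z^i$ by $az^i+b$, and set $z^{i+1}=s^{i+1}$. The numbers $\sigma(ax_j+b)$ are linearly independent over $\mathbb Z$. Hence $z^{i+1}(v)$ determines the multiset of $\mathsf{cr}^i$-colors on $\mathsf{in}(v)$, and with it $\mathsf{cr}^{i+1}(v)$. This completes the induction.

A forest whose roots realize all colors gives $\kappa\ge C_d$. The method of [5] gives $\kappa\le(\Delta+1)C_d$. ∎

**Proof of Proposition 4.6.** By Chebyshev's estimates, both $Q=\operatorname{lcm}(1,\dots,\Delta)$ and the product of the primes up to $\Delta$ are $2^{\Theta(\Delta)}$.

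For the upper bound, give each node the additional integer feature $Q/\deg v$, or $0$ if its degree is $0$. A mean is the product of a neighbor sum, this feature, and a new parameter set to $1/Q$. We thus obtain a program without means, independent of $\Delta$, that computes the same outputs on a $(\Delta,\max(Q,R))$-bounded graph. By (3), the rank of the original problem is $(2^\Delta R)^{O(1)}$. Apply Proposition 3.3 and (2) to the original problem.

For the lower bound, choose $a_t\in\{0,\dots,t-1\}$ for every prime $t\le\Delta$. Take a root with one incoming neighbor for each such $t$. Give that neighbor $t$ leaves, $a_t$ of which have feature $1$. All other features are $0$.

Two layers of means compute at the root a fixed positive multiple of $\sum_ta_t/t$, and further layers copy this nonnegative value. The sum determines every $a_t$, as one sees by multiplying it by the product of the primes and reducing modulo $t$. One GNN therefore takes $2^{\Omega(\Delta)}$ distinct values at the roots of these trees, and Proposition 4.3(1) applies. ∎
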